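# Optimal Generalization Bounds for Double-Weighting under Every Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Segovia-Martín, Mazuelas and Liu (2023) adapt minimax risk classifiers (MRCs) to covariate shift by attaching weights to training and to testing instances. Their generalization bound involves the norm of the learned parameters, a bound on the features, and a reference risk that changes with the weights. We remove these three dependences and determine the best possible worst-case bound. For 0-1-loss and log-loss, we construct a double-weighted average of MRC rules whose excess risk is controlled by an explicit functional of the density ratio, evaluated at $(m+\log(1/\delta))/n$. Here $m$ is the number of features, $n$ the sample size and $1-\delta$ the confidence. No assumption is made on the features, the label conditionals or the supports. We prove a matching lower bound for every pair of marginals whose testing marginal has no atoms. The two bounds agree up to universal constants, jointly in the marginals, $n$, $m$, $\delta$, the number of labels and, for 0-1-loss, the size of the reference risk.

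## 1 Introduction

Under covariate shift, training and testing instances have different distributions while labels depend on instances in the same way. Reweighted methods correct the training loss with the density ratio (Shimodaira, 2000). Robust methods use the reciprocal ratio to lower the confidence of predictions (Liu & Ziebart, 2014). Segovia-Martín et al. (2023) combine the two corrections in one MRC.

The main guarantee of that work (Theorem 3.2 and Corollary 3.3) bounds the excess over a smallest minimax risk by a term of order

$$M\,\|\mu_\infty-\mu^*\|\sqrt{\frac{B^2\log(2/\delta)}{Dn}}.\tag{1}$$

Here $M$ bounds the features, $B$ bounds the density ratio, $\mu^*$ and $\mu_\infty$ are the learned and ideal parameters, and $D\ge1$ is a hyperparameter. The norm in (1) is random and is not controlled. Moreover, increasing $D$ changes the reference risk, so (1) does not measure the total cost of the shift.

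This paper determines that cost for both losses, with the density ratio known as in their Corollary 3.3. The contributions are as follows.

- We give a double-weighting method that averages MRC rules over a log-concave distribution. For log-loss, each training weight is randomized over a range determined by the density ratio at that sample.
- We prove generalization bounds relative to the *unweighted* smallest minimax risk. They contain no parameter norm or feature bound, and they allow unbounded ratios and support mismatch (Theorem 3.1).
- We show that no method improves these bounds by more than a constant factor, for each individual pair of marginals with a non-atomic testing marginal (Theorem 4.1).

**Notations.** We write $\mathbb E_{\rm tr}$ and $\mathbb E_{\rm te}$ for training and testing expectations, $\mathbb P_{\rm te}$ for testing probability, and $\mathbb E[f;T]$ for $\mathbb E f\mathbf 1_T$. The Euclidean norm is $\|\cdot\|$, $(v)_+=\max(v,0)$, and logarithms are natural.

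## 2 Preliminaries

This section fixes the problem, reviews known bounds, and states the facts about MRCs and log-concave densities used later.

**Setup.** Labels lie in $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and $z=(x,y)$ denotes a sample. A rule $h$ assigns probabilities $h(y|x)$. Its losses are $\ell_{01}(h,z)=1-h(y|x)$ and $\ell_{\log}(h,z)=-\log h(y|x)$, and its risk is $R(h)=\mathbb E_{\rm te}\ell(h,z)$.

**Covariate shift.** The marginals have densities $p_{\rm tr}(x)$ and $p_{\rm te}(x)$ with respect to a common measure, and they share an arbitrary conditional $p(y|x)$. The learner receives $n$ i.i.d. training samples and knows the ratio

$$w(x)=p_{\rm te}(x)/p_{\rm tr}(x)\in[0,\infty].$$

The value $\infty$ corresponds to testing instances outside the training support.

### 2.1 Main existing bounds

**With covariate shift.** Cortes et al. (2010) analyze reweighting for bounded losses when the ratio has a finite second moment. Ma et al. (2023) show that truncated weights are minimax optimal over such classes of shifts in kernel regression. Ge et al. (2023) obtain $1/n$ rates for likelihood methods once $n$ exceeds a threshold that depends on the Fisher information. Their result for misspecified models needs a bounded ratio. Lee & Ma (2025) allow estimated ratios in bounded, well-specified regression. Segovia-Martín et al. (2025) extend double-weighting to other marginal shifts.

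**Without covariate shift.** Improper methods for logistic regression have fast rates that depend on the parameter norm (Kakade & Ng, 2004; Foster et al., 2018; Mourtada & Gaïffas, 2022). Qian et al. (2024) remove the norm and obtain $O(m\log n/n)$ in expectation for two labels. Chardon et al. (2026) identify the scale $m\log(en/m)$ for logistic likelihood ratios with fixed design. Mathiasen et al. (2026) obtain the optimal dependence on the best error for binary VC classes.

The question addressed here is how the optimal distribution-free bound depends on a given shift.

### 2.2 Minimax risk classifiers

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be any measurable feature mapping. MRCs (Mazuelas et al., 2022; 2023) use the functions

$$\varphi_{01}(\mu,x)=1+\max_{\emptyset\ne\mathcal C\subseteq\mathcal Y}\frac{\sum_{y\in\mathcal C}\Phi(x,y)^{\rm T}\mu-1}{|\mathcal C|},\qquad \varphi_{\log}(\mu,x)=\log\sum_{y}e^{\Phi(x,y)^{\rm T}\mu}.$$

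Put $\bar\ell(\mu,z)=\varphi_\ell(\mu,x)-\Phi(x,y)^{\rm T}\mu$. As a function of $\mu$, it is nonnegative, convex and Lipschitz. It depends on $\mu$ only through the $K-1$ linear forms $(\Phi(x,y')-\Phi(x,y))^{\rm T}\mu$, $y'\ne y$.

The MRC rule with parameter $\mu$ is $h_\mu(y|x)=(1-\bar\ell(\mu,z))_+$ for 0-1-loss and $h_\mu(y|x)=e^{-\bar\ell(\mu,z)}$ for log-loss. Both sum to one over $y$ (Segovia-Martín et al., 2023, Appendix B). The smallest minimax risk is

$$R^\infty=\inf_{\mu\in\mathbb R^m}\mathbb E_{\rm te}\,\bar\ell(\mu,z).\tag{2}$$

The infimum need not be attained. The reference risk for (1) is (2) with $\Phi$ multiplied by the testing weights. Since $\Phi$ is arbitrary, our results also apply to that choice.

### 2.3 Log-concave densities

Linear images of log-concave distributions are log-concave (Prékopa's theorem). A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ (Lovász & Vempala, 2007, Lemma 5.5).

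Let $\kappa\ge1$ be such that every log-concave density $g$ in dimension at most $K-1$ and every Lipschitz function $\chi$ satisfy Cheeger's inequality

$$\mathbb E_g|\chi-\mathbb E_g\chi|\le\kappa\,\|\mathrm{Cov}(g)\|_{\rm op}^{1/2}\,\mathbb E_g\|\nabla\chi\|.\tag{3}$$

For fixed $K$, the existence of $\kappa$ is classical (Kannan et al., 1995), and Klartag (2023) gives $\kappa=O(\sqrt{\log K})$. The recent proofs of the Kannan–Lovász–Simonovits conjecture bound the Poincaré constant of all isotropic log-concave measures by a universal constant (Bizeul et al., 2026; Balasubramanian & Kasiviswanathan, 2026). Cheeger's and Poincaré's inequalities are equivalent for these measures (see Milman, 2009), so $\kappa$ can be taken universal. We keep $\kappa$ explicit, since those preprints are needed only to remove the factor $\sqrt{\log K}$.

## 3 Framework for Optimal Adaptation to General Covariate Shift

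This section defines the weights and the classification rule, states the generalization bounds, and evaluates them for common types of shift.

### 3.1 Double-weighting with random training weights

For $C>0$ we start from the weights of Segovia-Martín et al. (2023),

$$\alpha(x)=\min(C/w(x),1),\qquad \beta(x)=\min(w(x),C),$$

which satisfy $\alpha p_{\rm te}=\beta p_{\rm tr}$. Set

$$b(x)=\beta(x)/C\in[0,1],\qquad A=110\kappa,\qquad \rho(x)=b(x)/(2A).$$

A training instance receives the weight $\eta=\rho$ for 0-1-loss. For log-loss it receives

$$\eta=\zeta\exp\{-\min(U,1/2)/\rho\},\qquad \zeta=\frac{\rho}{\rho+\xi/2},\qquad \xi=e^{-A/b},\tag{4}$$

where $U$ is uniform on $[0,1]$, independently for each sample. If $b=0$ we set $\eta=0$.

The variable (4) has density $\rho/\lambda$ for $\lambda\in(\zeta\xi,\zeta)$ and an atom of mass $1/2$ at $\zeta\xi$. Hence $\mathbb E\eta\le\rho$ for both losses. Random likelihood weights go back to Newton & Raftery (1994). The law (4) is chosen so that one averaging distribution can serve all levels of the ratio at once.

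### 3.2 Learning by averaging MRC rules

**Base rule.** Let $S$ be a list of samples and $x$ a query instance. Label the $|S|+1$ instances in any way, and consider $\sum_j b(x_j)\bar\ell(\mu,z_j)$ over the resulting samples. Let $\sigma$ be the least positive integer such that, for every labeling, some $\mu$ with $\|\mu\|\le\sigma$ brings this sum below its infimum plus one. There are finitely many labelings, so $\sigma$ is finite. It is a symmetric function of the $|S|+1$ instances, as are the transductive priors of Qian et al. (2024).

Draw the weights $\eta_i$, and then draw $\mu$ from the log-concave density proportional to

$$\exp\Big\{-\sum_{i\in S}\eta_i\bar\ell(\mu,z_i)-\frac{\|\mu\|^2}{2\sigma^2}\Big\}.\tag{5}$$

Averaging over both draws, define

$$q_S(y|x)=\frac{(1-u)\,\mathbb E h_\mu(y|x)+u}{1+(K-1)u},\tag{6}$$

where $u=0$ for 0-1-loss and $u=e^{-1/b(x)}$ for log-loss (with $u=0$ if $b(x)=0$).

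**Confidence amplification.** This step uses the working losses

$$L_{01}(q,z)=-\log\Big(1-\frac{b(x)}{1+2b(x)}\,\ell_{01}(q,z)\Big),\qquad L_{\log}(q,z)=b(x)\,\ell_{\log}(q,z).$$

In both cases $e^{-L}$ is concave in $q$, so $L$ is convex in $q$.

Given $z_1,\dots,z_N$, draw independent uniform times $t_j\in[0,1]$. For $S\subseteq\{1,\dots,N\}$ let $S_s=\{j\in S:t_j<s\}$. For $s\in[1/2,1]$ define, recursively in time,

$$\tilde q_s=\frac{\sum_SW_s(S)\,q_{S_s}}{\sum_SW_s(S)},\qquad W_s(S)=\prod_{j:\,1/2\le t_j<s}\frac{1+e^{\Delta_j(S)}}2,\tag{7}$$

where $\Delta_j(S)=L(\tilde q_{t_j},z_j)-L(q_{S_{t_j}},z_j)$. Let $\bar q_{z_1,\dots,z_N}$ be the mean of $\tilde q_s$ over the times and over a uniform $s\in[1/2,1]$. This rule is symmetric in the samples. Finally, let $\hat q$ be the average of $\bar q_{z_1,\dots,z_{j-1}}$ over the integers $n/2<j\le n$.

The update in (7) is of the type used by Orseau et al. (2017) and van der Hoeven et al. (2023). The last average, and its analysis by forward and reverse martingales, follow Aden-Ali et al. (2023).

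**Classification rule.** The testing weights enter through

$$\hat h(y|x)=\alpha(x)\hat q(y|x)+\frac{1-\alpha(x)}K\ \ \text{(0-1-loss)},\qquad \hat h(y|x)\propto\hat q(y|x)^{\alpha(x)}\ \ \text{(log-loss)}.\tag{8}$$

### 3.3 Generalization bounds

Let

$$\varepsilon_n=\frac{3300\,\kappa m+72\log(1/\delta)}n,\qquad \psi(t)=\log\big(1+(K-1)e^{-t}\big).$$

**Theorem 3.1.** *Let the marginals, the conditional and the feature mapping be arbitrary, and let $C>0$ and $\delta\in(0,1)$. For 0-1-loss, with probability at least $1-\delta$,*

$$R(\hat h)\le R^\infty+3\min_{0\le\theta\le1}\Big\{C\varepsilon_n+\theta R^\infty+\mathbb E_{\rm te}\min\big(1,(w/C-\theta)_+\big)\Big\}.\tag{9}$$

*For log-loss, with probability at least $1-\delta$,*

$$R(\hat h)\le R^\infty+C\varepsilon_n+3\,\mathbb E_{\rm te}\psi(C/w).\tag{10}$$

*Proof.* See Appendix A. ∎

Optimizing $C$ leads to the following functionals, defined for $\varepsilon>0$ and $r\in[0,1]$:

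$$\Psi_{01}(\varepsilon,r)=\inf_{C>0,\ 0\le\theta\le1}\Big\{C\varepsilon+\theta r+\mathbb E_{\rm te}\min\big(1,(w/C-\theta)_+\big)\Big\},\tag{11}$$

$$\Psi_{\log}(\varepsilon)=\inf_{C>0}\Big\{C\varepsilon+\mathbb E_{\rm te}\psi(C/w)\Big\}.\tag{12}$$

We write $\Psi(\varepsilon)$ for either one. It is nonnegative, nondecreasing and concave in $\varepsilon$, so

$$\Psi(\lambda\varepsilon)\le\lambda\Psi(\varepsilon)\quad\text{for }\lambda\ge1.\tag{13}$$

For $\varepsilon\ge2$ we have $\Psi_{01}=1$ and $\Psi_{\log}=\log K$. Indeed, $\theta=0$ and $C\to0$ give the upper bounds. The lower bounds hold because the integrands are at least $1-2C/w$ and $\log K-C/w$, and $\mathbb E_{\rm te}(1/w)\le1$. In particular $\Psi>0$.

**Corollary 3.2.** *Choose $C$ to attain (11) or (12) at $\varepsilon_n$ within a factor $4/3$. For 0-1-loss, assume $R^\infty\le r$, which always holds for $r=1$. Then, with probability at least $1-\delta$,*

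$$R(\hat h)\le R^\infty+4\Psi(\varepsilon_n).$$

*Proof.* Substitute this $C$ in Theorem 3.1. ∎

### 3.4 Choice of weight functions

The next result gives explicit rates, and its proof gives the corresponding values of $C$.

**Corollary 3.3.** *Let $B\varepsilon\le1$.*

*(i) If $w\le B$, then*

$$\Psi_{01}(\varepsilon,r)\le B\varepsilon+2\sqrt{B\varepsilon r},\qquad \Psi_{\log}(\varepsilon)\le B\varepsilon\log\frac{eK}{B\varepsilon}.$$

*(ii) If $\mathbb P_{\rm te}(w>t)\le(B/t)^a$ for some $a>0$ and all $t>0$, then*

$$\Psi_{\log}(\varepsilon)\le c_a(B\varepsilon)^{a/(a+1)}\log K,$$

*where $c_a$ depends only on $a$. If also $a>1$, then*

$$\Psi_{01}(\varepsilon,r)\le c_a\Big((B\varepsilon)^{a/(a+1)}+\sqrt{B\varepsilon\,r^{1-1/a}}\Big).$$

*Proof.* (i) In (11) take $C=\max(B,\sqrt{Br/\varepsilon})$ and $\theta=B/C$. In (12) take $C=B\log(K/(B\varepsilon))$.

(ii) Replacing $(w,C,\varepsilon)$ by $(w/B,C/B,B\varepsilon)$, we may assume $B=1$. Since $-\psi'(t)\le\min(1,Ke^{-t})$,

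$$\mathbb E_{\rm te}\psi(C/w)\le C^{-a}\int_0^\infty t^a\min(1,Ke^{-t})\,dt\le c_aC^{-a}(\log K)^{a+1}.$$

Take $C=\varepsilon^{-1/(a+1)}\log K$. For 0-1-loss let $V=\min(r^{-1/a},\varepsilon^{-1/(a+1)})$, $C=\sqrt{V^{1-a}/\varepsilon}\ge V$ and $\theta=V/C$. Each term of (11) is then at most a constant times $\sqrt{\varepsilon V^{1-a}}$. ∎

**Relation with the existing bound.** For bounded ratios, the effective sample size is $n/B$ and the reference risk is unchanged. In (1), an unchanged reference risk requires $D=1$, which gives $n/B^2$. For log-loss, the rate is of order $\log n/n$ uniformly over all features and conditionals.

Under support mismatch, $\Psi_{01}$ tends to $\mathbb P_{\rm te}(w=\infty)$ as $\varepsilon\to0$, and $\Psi_{\log}$ tends to $\log K$ times this mass.

On a particular problem, (1) can still be numerically smaller, for instance when $m$ is large and the parameter norms are small. The optimality shown next is in the worst case over features and conditionals.

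## 4 Optimality for Every Covariate Shift

This section shows that (11) and (12) cannot be improved for any fixed pair of marginals with a non-atomic testing marginal.

**Theorem 4.1.** *There is a universal $c>0$ with the following property. Fix any marginals such that the testing marginal has no atoms. Let $n\ge1$, $m\ge3$, $K\ge2$, $0<\delta\le1/100$ and $r\in[0,1]$. For each of the two losses there is a feature mapping into $[0,1]^m$ such that, for every learning method, some conditional $p(y|x)$ makes the output $h$ satisfy*

$$R(h)\ge R^\infty+c\,\Psi\Big(\frac{m+\log(1/\delta)}n\Big)$$

*with probability greater than $\delta$. For 0-1-loss, this conditional has $R^\infty\le r$. The method may be randomized and may know both marginals.*

*Proof.* See Appendix B. ∎

Let $\mathcal E^*$ be the infimum of the excess risks that can be guaranteed with probability $1-\delta$ for the given marginals. The guarantee must hold for all $m$-dimensional feature mappings and all conditionals, subject to $R^\infty\le r$ for 0-1-loss.

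**Corollary 4.2.** *Under the assumptions of Theorem 4.1, with $\varepsilon=(m+\log(1/\delta))/n$,*

$$c\,\Psi(\varepsilon)\le\mathcal E^*\le13200\,\kappa\,\Psi(\varepsilon).$$

*Proof.* Combine Theorem 4.1, Corollary 3.2 and (13). ∎

## 5 Conclusion

The worst-case cost of a known covariate shift for MRCs is given, up to constants, by (11) for 0-1-loss and (12) for log-loss. Double-weighting attains it when MRC rules are averaged as in Section 3.

The guarantees concern this averaged rule, and not the single MRC analyzed by Segovia-Martín et al. (2023). They are also purely statistical: the base rule is an expectation over log-concave densities, but (7) sums over subsets of the sample. Efficient confidence amplification and estimated density ratios are not treated here.

## A Proofs for Section 3

For a log-concave density $\nu$ and a nonnegative convex Lipschitz function $f$, define

$$I(f,\nu)=\mathbb E_\nu f+\mathbb E_\nu(\mu-\mathbb E_\nu\mu)^{\rm T}\nabla f(\mu).$$

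The second term equals $\frac12\mathbb E(\mu-\mu')^{\rm T}(\nabla f(\mu)-\nabla f(\mu'))$ for an independent copy $\mu'$. It is nonnegative by convexity, so $I(f,\nu)\ge\mathbb E_\nu f\ge0$.

The first lemma bounds the sum of these quantities. It extends the standard bound on the mean of a convex potential under its Gibbs distribution (see, e.g., Kalai & Vempala, 2006).

**Lemma A.1.** *Let $f_1,\dots,f_N$ be nonnegative, convex and Lipschitz, and let $\nu\propto\exp\{-\sum_if_i-\|\mu\|^2/(2\sigma^2)\}$. For every $\mu_0$,*

$$\sum_iI(f_i,\nu)\le\sum_if_i(\mu_0)+2m+\frac{\|\mu_0\|^2}{4\sigma^2}.$$

*Proof.* Put $f=\sum_if_i$. Integration by parts gives $\mathbb E_\nu(\mu-v)^{\rm T}(\nabla f+\mu/\sigma^2)=m$ for every fixed $v$. Taking $v=\mathbb E_\nu\mu$ yields $\mathbb E_\nu(\mu-\mathbb E_\nu\mu)^{\rm T}\nabla f\le m$. Taking $v=\mu_0$ and using convexity yields

$$\mathbb E_\nu f-f(\mu_0)\le m-\frac{\mathbb E_\nu(\mu-\mu_0)^{\rm T}\mu}{\sigma^2}\le m+\frac{\|\mu_0\|^2}{4\sigma^2}.$$

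Add the two inequalities. ∎

The second lemma shows that $I$ controls the effect of deleting one sample, however large its features are.

**Lemma A.2.** *Let $g$ be a log-concave density. Let $f\ge0$ be convex, Lipschitz, and a function of at most $K-1$ linear forms. If $\nu\propto ge^{-f}$, then*

$$\min\big(1,-\log\mathbb E_ge^{-f}\big)\le A\,I(f,\nu).$$

*Proof.* The claim is clear for constant $f$. Otherwise, project onto the span of the linear forms and change coordinates affinely. This preserves log-concavity and both sides of the inequality. We may therefore assume that the dimension is at most $K-1$ and that $\nu$ has mean zero and identity covariance. Write $I=I(f,\nu)$.

We first bound the gradient. At a point $\mu$ of differentiability, let $v(\mu)=\mu^{\rm T}\nabla f(\mu)-f(\mu)$. Convexity gives $\mu'^{\rm T}\nabla f(\mu)\le f(\mu')+v(\mu)$ for all $\mu'$. Averaging over $\mu'\sim\nu$ shows that $v(\mu)+\mathbb E_\nu f\ge0$. Since $f\ge0$, it follows that

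$$\big(\mu'^{\rm T}\nabla f(\mu)\big)_+\le f(\mu')+v(\mu)+\mathbb E_\nu f.$$

The projection of $\nu$ on any unit vector is centered and has density at most one. Its mean absolute value is thus at least $1/4$, and its positive part has mean at least $1/8$. Averaging the last display over $\mu'$ and then over $\mu$ gives

$$\mathbb E_\nu\|\nabla f\|\le8\big(2\mathbb E_\nu f+\mathbb E_\nu v\big)=8I.\tag{14}$$

Now let $a=\min(1,-\log\mathbb E_ge^{-f})$. Since $\mathbb E_\nu e^f=1/\mathbb E_ge^{-f}$, there is $t\in[0,1]$ with $\mathbb E_\nu e^{tf}=e^a$. The density $g_t=\nu e^{tf-a}$ is proportional to $ge^{-(1-t)f}$, so it is log-concave. The ratio $\chi=\nu/g_t=e^{a-tf}$ is Lipschitz and at most $e$.

Every density on $\mathbb R$ with variance one has supremum at least $1/\sqrt{12}$. If a projection of $g_t$ on a unit vector has variance $s^2$, then $\nu\le eg_t$ implies $1/\sqrt{12}\le e/s$. Hence $\|\mathrm{Cov}(g_t)\|_{\rm op}^{1/2}\le10$. By (3) and (14),

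$$\mathbb E_{g_t}|\chi-1|\le10\kappa t\,\mathbb E_\nu\|\nabla f\|\le80\kappa I.$$

Finally, $\chi\log\chi\le e(\chi-1)_+$, so

$$a-t\,\mathbb E_\nu f=\mathbb E_{g_t}\chi\log\chi\le\tfrac e2\,\mathbb E_{g_t}|\chi-1|\le109\kappa I.$$

The claim follows because $\mathbb E_\nu f\le I$ and $\kappa\ge1$. ∎

Fix a comparator $\mu^\circ$ with $\mathbb E_{\rm te}\bar\ell(\mu^\circ,z)<\infty$. Let $\omega(x)=0$ for 0-1-loss, and $\omega(x)=2b(x)\psi(1/b(x))$ for log-loss. Define

$$Z(q,z)=L(q,z)-\omega(x)-b(x)\bar\ell(\mu^\circ,z),\qquad\Gamma=5Am.$$

Every mixture $q$ of base rules satisfies $Z(q,z)\le1$. For 0-1-loss this holds because $L\le\log(3/2)$. For log-loss, (6) gives $q(y|x)\ge u/(1+(K-1)u)$, so $L\le1+\omega/2$.

**Lemma A.3.** *Every finite list $S$ of samples satisfies $\sum_{i\in S}Z(q_{S\setminus i},z_i)\le\Gamma$.*

*Proof.* All the predictions $q_{S\setminus i}(\cdot|x_i)$ use the same $\sigma$. Let $\nu$ be the density (5) for the whole list with this $\sigma$, and let $f_i=\eta_i\bar\ell(\cdot,z_i)$. We claim that

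$$L(q_{S\setminus i},z_i)-\omega(x_i)\le2A\,\mathbb E_\eta I(f_i,\nu).\tag{15}$$

This is trivial if $b=b(x_i)=0$, so assume $b>0$. Since $L$ is convex and (6) is affine, it suffices to prove (15) conditionally on $(\eta_j)_{j\ne i}$. Let $g$ be the density (5) without sample $i$, and let $q$ be the prediction (6) computed from $g$. Abbreviate $\bar\ell=\bar\ell(\cdot,z_i)$. Let $I(\lambda)$ be the value of $I(f_i,\nu)$ when $\eta_i=\lambda$, and put

$$F(\lambda)=-\log\mathbb E_ge^{-\lambda\bar\ell}.$$

The function $F$ is concave and nondecreasing, with $F(0)=0$. Also $F'(\lambda)=\mathbb E_\nu\bar\ell$ when $\eta_i=\lambda$. By the definition of $I$ and Lemma A.2,

$$\lambda F'(\lambda)\le I(\lambda),\qquad\min(1,F(\lambda))\le A\,I(\lambda).\tag{16}$$

*0-1-loss.* Here $\eta_i=\rho=b/(2A)$. Since $g\ge e^{-F(\rho)}\nu$, the total variation distance between $g$ and $\nu$ is at most $\min(1,F(\rho))$. Therefore

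$$\ell_{01}(q,z_i)=\mathbb E_g\min(1,\bar\ell)\le F'(\rho)+\min(1,F(\rho))\le2A\,I(\rho)\,\frac{1+b}b.$$

The inequality $-\log(1-v)\le v/(1-v)$ gives $L_{01}\le\frac b{1+b}\ell_{01}$, and (15) follows.

*Log-loss.* Apply the first inequality in (16) to the continuous part of the law (4), and the second to its atom. This gives

$$
\begin{aligned}
2A\,\mathbb E I(\eta_i)&\ge b\big(F(\zeta)-F(\zeta\xi)\big)+\min(1,F(\zeta\xi))\\
&\ge\min(1,bF(\zeta))\\
&\ge\min(1,bF(1))-(1-\zeta).
\end{aligned}
$$

The second line uses $b\le1$, and the third uses $F(\zeta)\ge\zeta F(1)$. Since $v^2e^{-(A-1)v}$ decreases for $v\ge1$,

$$1-\zeta\le\frac Abe^{-A/b}\le Ae^{1-A}\,be^{-1/b}\le b\log(1+e^{-1/b})\le\frac\omega2.$$

The numerator of (6) at $y_i$ is at least $\max(e^{-F(1)},u)$. Hence $L(q,z_i)\le\min(bF(1),1)+\omega/2$, and (15) follows.

Now sum (15) over $i$. Apply Lemma A.1 with the point $\mu_0$ provided by the definition of $\sigma$, which does not depend on the random weights. Using $2A\,\mathbb E\eta_i\le b(x_i)$ and $\|\mu_0\|\le\sigma$,

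$$\sum_i\big(L(q_{S\setminus i},z_i)-\omega(x_i)\big)\le\sum_ib(x_i)\bar\ell(\mu^\circ,z_i)+1+4Am+\frac A2.$$

The last three terms add up to at most $\Gamma$. ∎

**Lemma A.4.** *With probability at least $1-\delta$, $\ \mathbb E_{\rm tr}Z(\hat q,z)\le(6\Gamma+72\log(1/\delta))/n=\varepsilon_n$.*

*Proof.* Let $d(\pi)$ be the Kullback–Leibler divergence of Bernoulli$(\pi)$ from Bernoulli$(1/2)$. Put

$$G(v)=\log\frac{1+e^v}2=\max_{0\le\pi\le1}\{\pi v-d(\pi)\}.$$

*Step 1.* Fix any list $z_1,\dots,z_N$. Let $\bar Z_i=Z(\bar q_{-i},z_i)$, where $\bar q_{-i}$ is computed without sample $i$. We show that

$$\sum_iG(\bar Z_i/3)\le\Gamma/2.\tag{17}$$

Run (7) on the whole list. The summands in (7) depend on $S$ only through $S_s$, so $\tilde q_s$ is unchanged if samples with $t_j\ge s$ are deleted. Thus $\bar q_{-i}=\mathbb E[\tilde q_{t_i}\mid t_i\ge1/2]$.

Concavity of $e^{-L}$ gives $\sum_SW_{t_j}(S)e^{\Delta_j(S)}\le\sum_SW_{t_j}(S)$. The total weight therefore never increases, and $2^{-N}\sum_SW_1(S)\le1$.

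Take any $\pi\in[0,1]^N$. Let $S$ contain each $i$ independently with probability $\pi_i$, independently of the times. The Gibbs variational inequality gives

$$\mathbb E_S\sum_{i:\,t_i\ge1/2}G(\Delta_i(S))=\mathbb E_S\log W_1(S)\le\sum_id(\pi_i).$$

Use $G(v)\ge\pi_iv-d(\pi_i)$, average over the times, and use the convexity of $Z$ in $q$. The result is

$$\frac12\sum_i\pi_i\bar Z_i\le\frac32\sum_id(\pi_i)+\int_{1/2}^1\sum_i\pi_i\,\mathbb EZ(q_{S_s\setminus i},z_i)\,ds.$$

The event $\{i\in S_s\}$ has probability $s\pi_i$ and is independent of $S_s\setminus i$. So the integrand equals $s^{-1}\mathbb E\sum_{i\in S_s}Z(q_{S_s\setminus i},z_i)$, which is at most $\Gamma/s$ by Lemma A.3. Hence

$$\sum_i\big(\pi_i\bar Z_i/3-d(\pi_i)\big)\le\tfrac23\Gamma\log2\le\Gamma/2.$$

Maximizing over $\pi$ proves (17).

*Step 2.* Now let the samples be i.i.d. For $n/2<j\le n$ define

$$v_j=\tfrac16Z(\bar q_{z_1,\dots,z_{j-1}},z_j)\le\tfrac16,\qquad r_j=6\,\mathbb E[v_j\mid z_1,\dots,z_{j-1}],\qquad Y_j=1+\tfrac13G(2v_j)>0.$$

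Condition on the unordered list $\{z_1,\dots,z_j\}$ and on $z_{j+1},\dots,z_n$. By the symmetry of $\bar q$, this determines $Y_{j+1},\dots,Y_n$. By exchangeability and (17), the conditional mean of $Y_j$ is at most $1+\Gamma/(6j)$. Removing the factors in increasing order of $j$, and using $\sum_{n/2<j\le n}1/j\le1$, we obtain

$$\mathbb E\prod_jY_j\le e^{\Gamma/6}.\tag{18}$$

Next, $G(2v)=v+\log\cosh v$. Integrating $\tanh v\ge v/\sqrt{1+v^2}$ over $v\ge0$ and using evenness gives

$$\log\cosh v\ge\sqrt{1+v^2}-1\ge\frac{v^2}{2+|v|}.$$

For $v\le1/2$ this implies $(3-v)\log\cosh v\ge v^2$, which rearranges to $1/Y_j\le1-v_j/3$. Consequently $\mathbb E[1/Y_j\mid z_1,\dots,z_{j-1}]\le e^{-r_j/18}$, and

$$\mathbb E\prod_j\big(e^{r_j/18}/Y_j\big)\le1.\tag{19}$$

By the Cauchy–Schwarz inequality, (18) and (19) give $\mathbb E\exp(\sum_jr_j/36)\le e^{\Gamma/12}$. Markov's inequality then yields $\sum_jr_j\le3\Gamma+36\log(1/\delta)$ with probability at least $1-\delta$. By convexity, $\mathbb E_{\rm tr}Z(\hat q,z)$ is at most the average of the $r_j$, and there are at least $n/2$ of them. ∎

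**Proof of Theorem 3.1.** Multiply the inequality of Lemma A.4 by $C$. Since $Cb\,p_{\rm tr}=\alpha p_{\rm te}\le p_{\rm te}$ and $\bar\ell\ge0$,

$$C\,\mathbb E_{\rm tr}\big(L(\hat q,z)-\omega(x)\big)\le\mathbb E_{\rm te}\bar\ell(\mu^\circ,z)+C\varepsilon_n$$

with probability at least $1-\delta$. The left side does not depend on $\mu^\circ$. Along a sequence of comparators whose values decrease to (2), these events decrease. Hence, with probability at least $1-\delta$,

$$C\,\mathbb E_{\rm tr}\big(L(\hat q,z)-\omega(x)\big)\le R^\infty+C\varepsilon_n.\tag{20}$$

*0-1-loss.* Fix $\theta\in[0,1]$ and let $s(x)=(1+2\theta)\alpha/(1+2b)$. Since $L_{01}\ge\frac b{1+2b}\ell_{01}$, (20) gives

$$\mathbb E_{\rm te}\,s\,\ell_{01}(\hat q,z)\le(1+2\theta)(R^\infty+C\varepsilon_n).$$

If $w\le C$ then $\alpha=1$, and if $w>C$ then $s\le\alpha$. In both cases (8) gives

$$\ell_{01}(\hat h,z)\le\alpha\,\ell_{01}(\hat q,z)+1-\alpha\le s\,\ell_{01}(\hat q,z)+(1-s)_+.$$

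If $w\le C$, then $1-s=2(w/C-\theta)/(1+2b)$. If $w>C$, then $1-s\le1-\theta C/w\le w/C-\theta$. Thus $(1-s)_+\le2\min(1,(w/C-\theta)_+)$. Taking testing expectations proves (9) for all $\theta$ simultaneously.

*Log-loss.* Since $\sum_y\hat q(y|x)^\alpha\le K^{1-\alpha}$, we have $\ell_{\log}(\hat h,z)\le\alpha\,\ell_{\log}(\hat q,z)+(1-\alpha)\log K$. With (20), this gives

$$R(\hat h)\le R^\infty+C\varepsilon_n+\mathbb E_{\rm te}\big\{2\alpha\psi(1/b)+(1-\alpha)\log K\big\}.$$

If $w\le C$, the integrand is $2\psi(C/w)$. If $w>C$, then $b=1$ and $\alpha=C/w<1$. In that case $\psi(1)\le\psi(\alpha)$, and concavity of the logarithm gives $(1-\alpha)\log K\le e^{-\alpha}\log K\le\psi(\alpha)$. So the integrand is always at most $3\psi(C/w)$, which proves (10). ∎

## B Proofs for Section 4

The constructions follow Assouad's scheme of independent subproblems. For log-loss, the moment curve is used to realize any small set of exceptions. Families of this kind appear in the lower bounds of Massart & Nédélec (2006).

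**Lemma B.1.** *Assume that the testing marginal has no atoms. Let $k\ge1$ and $0<\varepsilon\le k/2$. For each loss, there are a feature mapping into $[0,1]^{2k+1}$ and a prior on finitely many conditionals with the following property. For every learning method, $R(h)-R^\infty\ge\sum_{l=1}^kX_l$, where $X_l\ge0$ and*

$$\mathbb P\Big(X_l\ge\frac{\Psi(\varepsilon)}{80k}\Big)\ge\frac1{16}e^{-4n\varepsilon/k}.\tag{21}$$

*The probability includes the prior. For 0-1-loss, all the conditionals have $R^\infty\le r$.*

*Proof.* Write $\Psi=\Psi(\varepsilon)$. We construct $k$ disjoint regions and choose the conditional independently on each. Outside them, the label is $1$. The features will make $R^\infty$ at most the Bayes risk. We can then take $X_l$ to be the contribution of region $l$ to the excess over the Bayes risk. We prove (21) conditionally on the choices in the other regions.

*0-1-loss.* Since the testing marginal has no atoms, there are a set $T$ with $\mathbb P_{\rm te}(T)=r$ and a level $w_r\in[0,\infty]$ such that $w\ge w_r$ on $T$ and $w\le w_r$ off $T$. Put

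$$C=\frac\Psi{3\varepsilon},\qquad\theta=\min(w_r/C,1),\qquad\gamma=\min(w/C,1),\qquad T'=T\cup\{w>C\}.$$

We have $\theta r\le\mathbb E_{\rm te}[\gamma;T]$. The integrand in (11) vanishes off $T'$ and is at most $\gamma$ on $T'$. Therefore $\Psi\le\Psi/3+2\,\mathbb E_{\rm te}[\gamma;T']$, that is, $\mathbb E_{\rm te}[\gamma;T']\ge\Psi/3$.

Choose disjoint $T_1,\dots,T_k\subseteq T'$ with $\mathbb E_{\rm te}[\gamma;T_l]=\Psi/(3k)$. Since $\gamma p_{\rm tr}\le p_{\rm te}/C$, we have $\mathbb E_{\rm tr}[\gamma^2;T_l]\le\varepsilon/k$. On $T_l$, give labels $1$ and $2$ the probabilities $(1\pm\gamma)/2$ and $(1\mp\gamma)/2$, with a uniformly random sign.

As features, use the indicators of $T_l\times\{1\}$, of $T_l\times\{2\}$, and of $(\bigcup_lT_l)^c\times\{1\}$. Some $\mu$ gives score one to a Bayes label and score zero to the other labels. For that $\mu$ we have $\varphi_{01}=1$, so $\bar\ell$ is the 0-1-loss of the Bayes rule. Thus $R^\infty$ is at most the Bayes risk. The Bayes risk is at most $r$, because labels are deterministic off $T$.

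Under the two signs, the pointwise excess risks on $T_l$ are at least $\gamma(1-h(1|x))$ and $\gamma(1-h(2|x))$. Their sum is at least $\gamma$. So every rule has $X_l\ge\Psi/(6k)$ under at least one sign.

For one sample, the Hellinger affinity between the two signs is

$$1-\mathbb E_{\rm tr}\big[1-\sqrt{1-\gamma^2};T_l\big]\ge1-\varepsilon/k\ge e^{-2\varepsilon/k}.$$

Le Cam's inequality $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$, applied to the two laws of the training set, gives $\mathbb P(X_l\ge\Psi/(6k))\ge\frac14e^{-4n\varepsilon/k}$. This implies (21).

*Log-loss.* Let $H=\Psi/5$, and let $a_J=H/\log(KJ)$ for integers $J\ge1$. We first show that some $J$ satisfies

$$\mathbb P_{\rm te}(w\ge a_J/\varepsilon)\ge Ja_J.\tag{22}$$

Suppose not, and take $C=3H/\varepsilon$ in (12). The set $\{w\ge a_1/\varepsilon\}$ contributes at most $a_1\log K=H$. The set $\{a_{J+1}/\varepsilon\le w<a_J/\varepsilon\}$ has testing mass at most $(J+1)a_{J+1}\le2JH$, and on it $\psi(C/w)\le K(KJ)^{-3}$. These sets cover $\{w>0\}$, so

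$$\Psi\le3H+H+\frac{2H}{K^2}\sum_{J\ge1}J^{-2}<5H,$$

a contradiction.

Fix $J$ satisfying (22). Choose disjoint cells $T_{l,j}\subseteq\{w\ge a_J/\varepsilon\}$, for $l\le k$ and $j\le J$, each of testing mass $a_J/k$. Each cell has training mass at most $\varepsilon/k$. Region $l$ is $\bigcup_jT_{l,j}$.

With probability $1/2$, region $l$ is in state $0$, meaning that all its labels are $1$. Otherwise its state is a uniformly chosen pair $(j,y)$ with $j\le J$ and $y\ge2$. The label is then uniform on $\{1,y\}$ in $T_{l,j}$, and equals $1$ in the rest of the region.

Assign distinct nodes in $(0,1]$ to the triples $(l,j,y)$ with $y\ge2$. Let $t(x,y)$ be the node of $(l,j,y)$ when $x\in T_{l,j}$, and let $t(x,y)=0$ outside the cells. Define

$$\Phi(x,1)=0,\qquad\Phi(x,y)=\big(1,t(x,y),\dots,t(x,y)^{2k}\big)\ \text{ for }y\ge2.$$

Let $\mathcal N$ be the set of at most $k$ nodes selected by the states. Let $\mu$ be the coefficient vector of the polynomial $-\lambda\prod_{s\in\mathcal N}(t-s)^2$. As $\lambda\to\infty$, the rule $h_\mu$ converges to the true conditional. There are finitely many cells, so $R^\infty$ equals the Bayes risk. Thus $X_l$ is the testing integral of $\mathrm{KL}(p(\cdot|x)\,\|\,h(\cdot|x))$ over region $l$.

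For a state $s$ of region $l$, let $E_s$ be the set of rules that have $X_l\ge H/(16k)=\Psi/(80k)$ under $s$. For a rule $h$, let $v_{j,y}$ be the testing average of $h(y|x)$ on $T_{l,j}$.

Suppose $h\notin E_0$. Since $-\log h(1|x)\ge1-h(1|x)$, we have $\sum_{j,\,y\ge2}v_{j,y}\le\log(KJ)/16$. There are $J(K-1)\ge KJ/2$ pairs, so at least half of them satisfy

$$v_{j,y}\le\frac{\log(KJ)}{4KJ}\le\frac1{4\sqrt{KJ}}.$$

Under any such state $(j,y)$, Jensen's inequality gives

$$X_l\ge\frac{a_J}{2k}\log\frac1{4v_{j,y}}\ge\frac H{4k}.$$

Hence every rule belongs to $E_s$ for a set of states of prior mass at least $1/4$.

Let $P_s$ be the law of the training set and the output under state $s$. We have shown that the prior average of $P_0(h\in E_s)$ is at least $1/4$. For $s=(j,y)$, the ratio $dP_0/dP_s$ equals $2^{n_j}$ $P_0$-almost surely, where $n_j$ counts the samples in $T_{l,j}$. By the Cauchy–Schwarz inequality,

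$$P_0(h\in E_s)^2\le P_s(h\in E_s)\,\mathbb E_{P_0}2^{n_j}\le P_s(h\in E_s)\,e^{n\varepsilon/k}.$$

The outer inequality also holds for $s=0$. Averaging over $s$ and applying Jensen's inequality proves (21). ∎

**Proof of Theorem 4.1.** We apply Lemma B.1 in two ways, padding the features with zeros to reach dimension $m$.

First take $k=\lfloor(m-1)/2\rfloor\ge m/4$ and $\varepsilon=k/(4n)$. The fraction of indices $l$ for which the event in (21) occurs has mean at least $1/(16e)>0.02$. That fraction is therefore at least $0.01$ with probability greater than $0.01\ge\delta$. On this event, (13) gives

$$R(h)-R^\infty\ge\frac{\Psi(\varepsilon)}{8000}\ge\frac{\Psi(m/n)}{128000}.$$

Next take $k=1$ and $\varepsilon=\min\big(\frac12,\frac{\log(1/\delta)}{12n}\big)$. The probability in (21) is at least $\delta^{1/3}/16>\delta$. By (13), and because $\Psi$ is constant on $[2,\infty)$, on this event

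$$R(h)-R^\infty\ge\frac{\Psi(\varepsilon)}{80}\ge\frac{\Psi(\log(1/\delta)/n)}{960}.$$

Use the first construction if $m\ge\log(1/\delta)$, and the second otherwise. By (13), the excess risk is then at least $\Psi((m+\log(1/\delta))/n)/256000$ with probability greater than $\delta$ under the prior. The same therefore holds for at least one conditional in the support of the prior. ∎
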